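# Crystallization and Melting near the Origin in the Spectrum of a Rank-Deficient Symmetrized Auto-Cross Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. (2014) and Bai and Wang (2015) obtained the limiting spectral distribution of the lag-$\tau$ symmetrized auto-cross covariance matrix of $N$-dimensional noise observed over $T$ periods. When $N/T\to c>1$, its continuous part has a positive analytic density at the origin. We show that Wigner–Dyson statistics nevertheless fail there. For fixed $\tau\ge1$ and i.i.d. real or proper complex noise with only a finite second moment, the rescaled eigenvalues nearest to zero converge to a nonrandom lattice that depends on $\tau$ and on $T$ modulo $2\tau$. At distance of order $N^{-1/2}$ from zero they converge to Dyson's Brownian motion started from this lattice. For complex Gaussian noise we also treat $c\le1$, and find a two-sided hard edge kernel when $N-T$ is fixed.

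## 1 Introduction

In a dynamic $k$-factor model with lag $q$, one observes the $N$-dimensional vectors
$$R_t=\sum_{i=0}^q\Lambda_iF_{t-i}+e_t,\qquad t=1,\dots,T+\tau .$$
The loadings $\Lambda_i$ are nonrandom $N\times k$ matrices. The components of the factors $F_t$ are i.i.d. with mean 0 and variance 1, and are independent of the noise $e_t$. The orders $k,q$ are fixed, and $N/T\to c>0$. Spectral methods for this model compare the eigenvalues of
$$\Phi_N(\tau)=\frac1{2T}\sum_{t=1}^T(R_tR_{t+\tau}^*+R_{t+\tau}R_t^*)$$
with those of its noise counterpart
$$M_N(\tau)=\frac1{2T}\sum_{t=1}^T(e_te_{t+\tau}^*+e_{t+\tau}e_t^*).$$

Jin et al. (2014) proved that the limiting spectral distribution (LSD) of $M_N(\tau)$ is the same for all $\tau\ge1$, with Stieltjes transform satisfying
$$(1-c^2m^2(z))(c+czm(z)-1)^2=1. \tag{1}$$
Bai and Wang (2015) derived (1) under a finite second moment, by writing $M_N(\tau)$ as a quadratic form in the noise with a band matrix in the middle. Wang et al. (2015) located the extreme eigenvalues, and Bai et al. (2015) used the outliers of $\Phi_N(\tau)$ to estimate $k$ and $q$. For linear processes, see Liu et al. (2015) and Bhattacharjee and Bose (2016). None of these results resolves the spectrum at the scale of the eigenvalue spacing.

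Suppose $c>1$, so that the LSD has an atom of mass $1-1/c$ at zero. Write $m=-(1-1/c)/z+m_0$. Then (1) reads
$$c^2m_0^2\{z^2-(czm_0-c+1)^2\}=1.$$
By the implicit function theorem, the density $\phi_c$ of the continuous part is analytic at zero, with $\phi_c(0)=1/\{\pi c(c-1)\}$. At such a point one would expect the nonzero eigenvalues to follow the Wigner–Dyson law, that is, the process $\mathrm{Sine}_\beta$, which we normalize to unit intensity. See Bourgade and Huang (2026) for the present scope of that law. We show that it fails on a window containing of order $\sqrt N$ eigenvalues, and we identify what replaces it.

Let $\kappa\in\{0,\dots,\tau\}$ be the distance from $T+\tau$ to $2\tau\mathbb Z$. Define the multiset
$$\mathcal L=\{\tau\mathbb Z\text{ with multiplicity }\kappa\}\ \cup\ \{\tau(\mathbb Z+\tfrac12)\text{ with multiplicity }\tau-\kappa\}.$$
Let $V^\infty$ be an infinite GOE ($\beta=1$) or GUE ($\beta=2$) matrix indexed by $\mathcal L$, with off-diagonal variance 1. Put $L_m=2^{2^m}$, and let $H_m(x)$ be the restriction of
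$$\operatorname{diag}(\mathcal L)+xV^\infty$$
to the sites in $[-L_m,L_m]$. We prove in Section 4 that the spectrum of $H_m(x)$ converges almost surely to a point process $\Xi(x)$. This is Dyson's Brownian motion at time $x^2$, with infinitely many particles started from $\mathcal L$. In particular $\Xi(0)=\mathcal L$. Convergence of point processes always refers to the vague topology.

**Theorem 1.1.** *Assume:*

*(a) $\tau\ge1$ is fixed.*

*(b) The entries of $X=(e_1,\dots,e_{T+\tau})$ are i.i.d. copies of a variable $\varepsilon$ with $\mathrm E\varepsilon=0$ and $\mathrm E|\varepsilon|^2=1$. Either $\varepsilon$ is real ($\beta=1$), or it is complex with $\mathrm E\varepsilon^2=0$ ($\beta=2$).*

*(c) $N/T\to c>1$ along a sequence on which $\kappa$ is constant.*

*(d) $j_N$ are integers with $\tau j_N/\sqrt{N-T}\to x\in\mathbb R$.*

*Let $\lambda_1,\dots,\lambda_{T+\tau}$ be the eigenvalues of $M_N(\tau)$ left after deleting $N-T-\tau$ zeros, and put $\ell_N=\frac T\pi\operatorname{tr}(X^*X)^{-1}$. Then $\ell_N/N\to\phi_c(0)$ in probability, and*
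$$\sum_i\delta_{\ell_N\lambda_i-\tau j_N}\ \xrightarrow{D}\ \Xi(x).$$
*If the loadings have bounded norm, the same holds for $\Phi_N(\tau)$, with $\ell_N$ computed from $(R_1,\dots,R_{T+\tau})$.*

Take $j_N=0$. For $\tau=1$, the $i$-th smallest positive eigenvalue, multiplied by $T$, tends in probability to $\pi(c-1)i$ along even $T$ and to $\pi(c-1)(i-\frac12)$ along odd $T$. If $\tau$ divides $T$, the smallest eigenvalues form clusters of exactly $\tau$ points. Thus the local limit depends on the lag, although the LSD does not.

The next theorem shows that $\Xi(x)$ is a crossover from the lattice to the Wigner–Dyson law.

**Theorem 1.2.** *Let $\beta\in\{1,2\}$.*

*(i) For each $x\in\mathbb R$, the variables $\Xi(x)([0,R))-R$, $R>0$, are tight. In particular $\Xi(x)$ is not $\mathrm{Sine}_\beta$.*

*(ii) As $x\to\infty$, $\Xi(x)\xrightarrow{D}\mathrm{Sine}_\beta$.*

For complex Gaussian noise we can describe the origin for every $c$. The transition takes place at bounded $N-T$.

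**Theorem 1.3.** *Let $\tau\ge1$ be fixed, let $\varepsilon$ be standard complex Gaussian, and let $N/T\to c>0$ with $\kappa$ constant. Let $\lambda_i$ run over the nonzero eigenvalues of $M_N(\tau)$.*

*(i) If $T-N\to\infty$, then $\{Tb_N\lambda_i/\pi\}\xrightarrow{D}\mathrm{Sine}_2$, with $b_N$ defined by (12).*

*(ii) If $N-T-\tau=\nu$ is a fixed integer, then $\{T^2\lambda_i/\pi\}$ converges in distribution to the determinantal process with kernel*
$$\mathcal K(\xi,\eta)=\frac{\operatorname{sgn}\eta}{(2\pi i)^2}\oint_{\gamma_\eta}dv\oint_{|u|=4}du\,\frac{e^{\xi u-\eta v}}{u-v}\Big(\frac vu\Big)^{\nu}\frac{\psi(1/u)}{\psi(1/v)} .$$
*Here $\psi(z)=\sin^\kappa(\pi z/\tau)\cos^{\tau-\kappa}(\pi z/\tau)$, and $\gamma_\eta$ is the boundary of the half disc $\{|v|\le3,\ \eta\operatorname{Re}v\ge0\}$. Both contours are positively oriented.*

*(iii) If $N-T\to\infty$, then $\{T^2\lambda_i/(\pi(N-T))\}$ converges in probability to $\mathcal L$ with the origin removed.*

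**Remark 1.1.** Theorem 1.2(ii) concerns the iterated limit, with $N\to\infty$ first. We do not prove sine statistics along every sequence with $j_N/\sqrt N\to\infty$, and for $c\le1$ we treat only complex Gaussian noise.

**Remark 1.2.** For $\beta=2$, Dyson's motion from equidistant points was studied by Johansson (2004) and Katori and Tanemura (2010). A crossover of this kind is known for products of a growing number of random matrices (Akemann et al., 2019; Liu et al., 2023). Here it occurs in a single quadratic function of i.i.d. variables.

The work closest to Theorem 1.3 is Forrester et al. (2018). They found the eigenvalue density of indefinite complex Wishart matrices whose middle matrix has order at most $N$, and a Meijer $G$-kernel at the origin when that matrix is GUE. Positive definite middle matrices with spectrum bounded away from 0 and $\infty$ give the Bessel kernel (Hachem et al., 2016). Other singularities at the origin are studied by Ebke and Krüger (2025).

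The proof of Theorem 1.1 starts from the representation of Bai and Wang (2015). By Sylvester's law of inertia, we may count eigenvalues of their band matrix perturbed by a small multiple of $(X^*X)^{-1}$. Since the columns of $X$ are exchangeable, this perturbation is asymptotically Gaussian in the eigenbasis of the band matrix, and no fourth moment is needed. The distant modes contribute a sum that does not converge absolutely, and we remove them one scale at a time.

## 2 Notation

Put $n=T+\tau$. Then
$$M_N(\tau)=T^{-1}XCX^*,$$
where $C$ is $n\times n$ with $C_{st}=\frac12$ if $|s-t|=\tau$, and $C_{st}=0$ otherwise.

The matrix $C$ splits into $\tau$ tridiagonal blocks, one for each residue class $r$ modulo $\tau$. Let $h_r-1$ be the size of class $r$. Then $h_r=n/\tau+O(1)$, and exactly $\kappa$ of the $h_r$ are even. The eigenpairs of $C$ are labelled by $a=(r,j)$, with $j\in\mathbb Z+h_r/2$ and $|j|<h_r/2$:
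$$\theta_a=\sin\frac{\pi j}{h_r},\qquad v_a(s\text{-th point of class }r)=\sqrt{\frac2{h_r}}\sin\frac{\pi(h_r/2-j)s}{h_r}, \tag{2}$$
and $v_a$ vanishes on the other classes. The list of eigenvalues in the proof of Lemma 3.1 of Bai and Wang (2015, arXiv version) is in general exact only for $\tau=1$. This does not affect their arcsine limit, but here we need (2).

In Sections 3 and 4 we assume (a)–(d). Put
$$z_a=\tau(j-j_N),\qquad d_a=\frac n\pi\theta_a-\tau j_N .$$
The $z_a$ are points of $\mathcal L$. Matrix entries and blocks indexed by labels refer to the basis $(v_a)$, and those indexed by $s,t$ refer to the standard basis. In the basis $(v_a)$, let
$$D=\operatorname{diag}(d_a),\qquad \Delta=\operatorname{diag}(1+|z_a|),\qquad \|A\|_\Delta=\|\Delta^{-1/2}A\Delta^{-1/2}\| .$$
We use the same norm for blocks. Define the windows and shells
$$I_m=\{a:|z_a|\le L_m\},\qquad S_m=I_{m+1}\setminus I_m .$$
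For the infinite Gaussian model we use the same notation, with $d_a=z_a$ running over $\mathcal L$.

Let $u=n^{-1/2}(1,\dots,1)^{\mathsf T}$, $P=I-uu^{\mathsf T}$ and $g_a=\sqrt n\,Pv_a$. Write $\langle f\rangle=n^{-1}\sum_sf(s)$. Then
$$|g_a(s)|\le K,\qquad \langle g_a\rangle=0,\qquad \Big\langle\Big|\sum_a\alpha_ag_a\Big|^2\Big\rangle\le\sum_a|\alpha_a|^2 . \tag{3}$$
The letter $K$ denotes constants that may change from line to line. The number of negative eigenvalues of a Hermitian matrix $A$ is $\operatorname{neg}A$.

## 3 Some Useful Lemmas

**Lemma 3.1.** *(i) $d_a-z_a\to0$ uniformly for bounded $z_a$. For large $n$, $d_a/z_a\in[\frac12,2]$ whenever $|z_a|\ge1$.*

*(ii) For every class $r$ and every $m$, the sum of $1/d_a$ over the labels $a\in S_m$ of class $r$ is $O(n^{-1/2})$, uniformly in $m$.*

*(iii) If the random vector $w$ has exchangeable coordinates and $\|w\|\le1$, then $\mathrm E\|\Delta^{-1/2}w\|^2\le Kn^{-1}\log n$.*

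**Proof.** Fix a class, write $h=h_r$, and put $f(j)=\frac n\pi\sin(\pi j/h)$. For $j=O(\sqrt n)$ we have $f(j)=\tau j+O(n^{-1/2})$. Moreover, $\{f(j)-f(j_N)\}/\{\tau(j-j_N)\}$ lies in $[2/\pi-o(1),1+o(1)]$ for $|j|<h/2$. This gives (i).

For (ii), pair the labels $j_N+i$ and $j_N-i$. The sum of their values of $d_a$ is
$$2f(j_N)\cos(\pi i/h)-2\tau j_N=O(n^{-1/2}+i^2n^{-3/2}).$$
By (i), the sum of the two reciprocals is $O(n^{-1/2}i^{-2}+n^{-3/2})$. There are $O(\sqrt n)$ unpaired labels, and each has $|d_a|\ge n/K$. Summing gives (ii).

For (iii), note that $\|(I-C)u\|^2=O(1/n)$. Hence
$$\sum_{\theta_a\le1/2}(v_a^{\mathsf T}u)^2=O(1/n). \tag{4}$$
The remaining labels have $z_a\ge n/K$, so $\|\Delta^{-1/2}u\|^2=O(1/n)$. Exchangeability gives $\mathrm E\,Pww^*P=(n-1)^{-1}\mathrm E\|Pw\|^2\,P$. Since $\operatorname{tr}\Delta^{-1}\le K\log n$, (iii) follows. ∎

We shall use two standard consequences of (b). Both follow by splitting $\varepsilon$ into a bounded centered part and a part of small variance. First, the variables $|\sum_i\alpha_i\varepsilon_i|^2$ with $\sum|\alpha_i|^2=1$ are uniformly integrable. Second,
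$$\sup_{\|A\|\le1}\mathrm E|e_1^*Ae_1-\operatorname{tr}A|=o(N),\qquad\text{and, if }\beta=2,\quad\sup_{\|A\|\le1}\mathrm E|e_1^{\mathsf T}Ae_1|=o(N). \tag{5}$$

For real entries and $Z=0$, the next lemma follows from Tikhomirov (2015). We give a proof that covers our cases. It splits the sphere as in Litvak et al. (2005).

**Lemma 3.2.** *If $Z$ is nonrandom with Hilbert–Schmidt norm $O(\sqrt n)$, then $\sqrt n/s_{\min}(X+Z)=O_P(1)$.*

**Proof.** Let $Y=X+Z$ have rows $Y_i$, and put $\chi(w)=\min(|\operatorname{Re}w|,1)$. For a unit vector $v$, the variable $\operatorname{Re}(X_1v-X_2v)$ has variance $2/\beta$ and a uniformly integrable square. Since $\chi$ is even and subadditive, there is $b>0$ such that
$$\mathrm E\chi(Y_iv)\ge\tfrac12\mathrm E\chi(X_1v-X_2v)\ge b\qquad\text{for all }i\text{ and }v .$$

Let $\mathcal C$ be the set of unit vectors with fewer than $\delta n$ coordinates of modulus above $\delta/\sqrt n$. Let $\zeta=\sum_i\pm Y_i$, with independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
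$$\mathrm E\sup_{v\in\mathcal C}\Big|\sum_i\{\chi(Y_iv)-\mathrm E\chi(Y_iv)\}\Big|\le4\,\mathrm E\sup_{v\in\mathcal C}|\zeta v|\le4\,\mathrm E\Big\{\max_{|J|\le\delta n}\|\zeta_J\|+\delta\|\zeta\|\Big\}.$$
The contribution of $Z$ to the right side is $O(\sqrt n)$. By uniform integrability, that of $X$ is at most $\eta(\delta)n$, where $\eta(\delta)\to0$ as $\delta\to0$. So with probability at least $1-K\eta(\delta)-o(1)$, we have $\|Yv\|_1\ge bN/2$ on $\mathcal C$.

The same inequalities, applied to $|\operatorname{Re}w|$ on the whole sphere, give $\mathrm E\sup_{\|v\|=1}\|Yv\|_1\le KN$. This supremum is therefore at most $AN$ with probability at least $1-K/A$.

If $v\notin\mathcal C$, at least $\delta n/2$ coordinates of $v$ have modulus between $\delta/\sqrt n$ and $\sqrt{2/(\delta n)}$. Their contribution to $X_iv$ has variance at least $\delta^3/2$. By Lindeberg's theorem it is asymptotically Gaussian, circular if $\beta=2$, uniformly in $v$. Hence, for fixed $t>0$ and large $n$, we have $\mathrm Ee^{-|Y_iv|/t}\le K_\delta t^\beta$, and so
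$$\mathrm P(\|Yv\|_1\le2tN)\le(e^2K_\delta t^\beta)^N .$$
The complement of $\mathcal C$ in the sphere has a $(t/A)$-net of size at most $(3A/t)^{\beta n}$. Since $c>1$, the union bound over this net tends to zero when $t$ is small. It follows that $\|Yv\|_1\ge tN$ off $\mathcal C$, with probability at least $1-K/A-o(1)$. Finally, $\|Yv\|\ge\|Yv\|_1/\sqrt N$. ∎

Thus $G=(X^*X)^{-1}$ exists with probability tending to one. Put
$$\mu=n^{-1}\operatorname{tr}G,\qquad W=G/\mu-I,$$
and set $W=0$ if $G$ does not exist. Then $\operatorname{tr}W=0$, and the law of $W$ is invariant under simultaneous permutations of rows and columns.

**Lemma 3.3.** *We have $\|W\|=O_P(1)$ and, in probability,*
$$\operatorname{tr}G\to\frac1{c-1},\qquad \frac{\operatorname{tr}W^2}n\to\frac1{c-1},\qquad \frac{\operatorname{tr}WW^{\mathsf T}}n\to\frac{2-\beta}{c-1},\qquad \frac1n\sum_sW_{ss}^2\to0 .$$

**Proof.** The spectral distribution of $X^*X/N$ tends to the Marčenko–Pastur law of index $1/c$ (Bai and Silverstein, 2010). Its first two negative moments are $(1-1/c)^{-1}$ and $(1-1/c)^{-3}$. Together with Lemma 3.2, this gives the norm bound and the first two limits.

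Let $X_{(1)}$ be $X$ without its first column. Then $1/G_{11}=e_1^*\Pi e_1$, where $\Pi$ projects onto the orthogonal complement of the range of $X_{(1)}$. By (5), $(N-n)G_{11}\to1$, so $W_{11}\to0$ in probability. Exchangeability and the bound $|W_{ss}|\le\|W\|$ give the last limit.

For $\beta=1$, the third limit is the second. For $\beta=2$, put $A=(X_{(1)}^*X_{(1)})^{-1}X_{(1)}^*$. This matrix is independent of $e_1$, and $\|A\|^2=O_P(1/n)$. Block inversion and (5) give
$$\sum_{s\ne1}W_{s1}^2=(G_{11}/\mu)^2\,e_1^{\mathsf T}A^{\mathsf T}Ae_1\to0$$
in probability. This sum is bounded in modulus by $\|W\|^2$, so we may again average over the columns. ∎

The next lemma is a Wick formula for a randomly permuted matrix. Graph expansions of this type are also used by Male (2020).

**Lemma 3.4.** *Let $B$ be a nonrandom Hermitian matrix with $\operatorname{tr}B=0$ and $\|B\|\le K_0$. Let $\sigma$ be a uniform random permutation, and put*
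$$V_{ab}=n^{-1/2}\sum_{s,t}B_{st}\,g_a(\sigma s)\,g_b(\sigma t). \tag{6}$$
*For each fixed $p$, uniformly in $B$ and in the labels,*
$$\mathrm E\prod_{i=1}^pV_{a_ib_i}=\sum_{\text{pairings of }\{1,\dots,p\}}\ \prod_{\{i,i'\}}\Gamma(a_ib_i,a_{i'}b_{i'})+O(n^{-1/2}),$$
*where*
$$\Gamma(ab,a'b')=\frac{\operatorname{tr}B^2}n\langle g_ag_{b'}\rangle\langle g_bg_{a'}\rangle+\frac{\operatorname{tr}BB^{\mathsf T}}n\langle g_ag_{a'}\rangle\langle g_bg_{b'}\rangle+\frac{\sum_sB_{ss}^2}n\operatorname{cum}(g_a,g_b,g_{a'},g_{b'})$$
*and $\operatorname{cum}$ is the fourth cumulant with respect to $\langle\cdot\rangle$.*

**Proof.** The product involves $2p$ summation indices, each attached to one function $g$. For a partition $\rho$ of these $2p$ positions, define:

- $s(\rho)$, the number of singletons of $\rho$;
- $\langle\rho\rangle$, the product over the blocks of $\rho$ of the averages $\langle\prod g\rangle$;
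- $\mathsf m(\rho)$, the expectation of the product of the $g(\sigma\,\cdot)$ when the indices have equality pattern exactly $\rho$;
- $B[\rho]$, the sum of $\prod_iB_{s_it_i}$ over all indices that are constant on the blocks of $\rho$.

Möbius inversion on the partition lattice gives
$$\mathrm E\prod_iV_{a_ib_i}=n^{-p/2}\sum_{\rho\le\omega}\operatorname{Mob}(\rho,\omega)\,\mathsf m(\rho)B[\omega],\qquad \mathsf m(\rho)=\frac{(n-|\rho|)!}{n!}\sum_{\rho'\ge\rho}\operatorname{Mob}(\rho,\rho')\,n^{|\rho'|}\langle\rho'\rangle .$$
By (3), $\langle\rho'\rangle=0$ if $\rho'$ has a singleton. Otherwise $|\rho|-|\rho'|\ge s(\rho)/2$. Therefore
$$\mathsf m(\rho)=O(n^{-s(\rho)/2}),\qquad \mathsf m(\rho)=\langle\rho\rangle+O(1/n).$$

View $\omega$ as a multigraph whose vertices are its blocks and whose edges are the $p$ factors $B$. Then $B[\omega]$ factors over the connected components. By Mingo and Speicher (2012), a component without a bridge contributes $O(n)$. A component whose tree of two-edge-connected pieces has $l\ge2$ leaves contributes $O(n^{l/2})$.

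Consider a component with $e$ edges and $s$ vertices of degree one.

- If it has a bridge, then each leaf is a vertex of degree one or contains an edge that is not a bridge. Hence $l\le s+e-1$, and the contribution is $O(n^{(e+s-1)/2})$.
- If it has no bridge and $e\ge3$, the same bound holds.
- If it is a single loop, it contributes $\operatorname{tr}B=0$.
- Otherwise it consists of two parallel edges, or of two loops at one vertex, and it contributes $O(n^{e/2})$.

Since $s(\omega)\le s(\rho)$, the term $(\rho,\omega)$ is $O(n^{-1/2})$ unless all components are of the last kind and $s(\rho)=0$. In that case $\omega$ pairs the edges, and the sum over $\rho$ factors over the pairs, up to $O(1/n)$. On two parallel edges $\rho$ must equal $\omega$, and the two orientations give the first two terms of $\Gamma$. On two loops, $\rho$ is either the full block, with weight 1, or one of three pair partitions, with weight $-1$. This gives the cumulant. ∎

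Given a Hermitian matrix $V$, call the scale $m$ *good* if, with $L=L_m$, $I=I_m$ and $S=S_m$,
$$\|V_{I\cup S,I\cup S}\|_\Delta\le L^{1/200},\qquad\|V_{SS}\|_\Delta\le L^{-1/10},\qquad\|V_{IS}D_{SS}^{-1}V_{SI}\|_\Delta\le L^{-1/10}. \tag{7}$$

**Lemma 3.5.** *For the matrix (6), large $n$ and $L_m\le n$, the scale $m$ fails to be good with probability at most $KL_m^{-1/200}$, where $K$ may depend on $K_0$. The same bound holds for $V^\infty$ and all $m$.*

**Proof.** Lemma 3.4 gives $\mathrm E|V_{ab}|^2\le K$. Since $\sum_{a\in I\cup S}(1+|z_a|)^{-1}\le K\log L$, the Hilbert–Schmidt bound yields
$$\mathrm E\|V_{I\cup S,I\cup S}\|_\Delta^2\le K\log^2L. \tag{8}$$

Let $f$ be a real vector supported on $S$, with $|f_l|\le2/|z_l|$. Then $\|f\|_1\le K\log L$ and $\|f\|_2^2\le K/L$. Put
$$Z_{ab}=\sum_lf_lV_{al}V_{lb},\qquad Z^0_{ab}=\sum_lf_l\,\Gamma(al,lb).$$
Lemma 3.4 with $p=2$ and $p=4$ gives
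$$\mathrm E|Z_{ab}-Z^0_{ab}|^2=\sum_{l,l'}f_lf_{l'}\{\Gamma(al,bl')\Gamma(lb,l'a)+\Gamma(al,l'a)\Gamma(lb,bl')\}+O(n^{-1/2}\|f\|_1^2).$$
By (3), fixing any two of the four labels of $\Gamma$ leaves a matrix of bounded operator norm. The entrywise product of two such matrices also has bounded norm. So the double sum is at most $K\|f\|_2^2$, and $\|Z^0\|\le K\|f\|_1$. As $L\le n$, we obtain
$$\mathrm E\|(Z-Z^0)_{I\cup S,I\cup S}\|_\Delta\le KL^{-1/4}\log^2L. \tag{9}$$

First take $f_l=(1+|z_l|)^{-1}$. Then $\|V_{SS}\|_\Delta^2=\|Z_{SS}\|_\Delta$ and $\|Z^0_{SS}\|_\Delta\le\|Z^0\|/L$. Hence
$$\mathrm E\|V_{SS}\|_\Delta^2\le KL^{-1/4}\log^2L .$$

Next take $f_l=1/d_l$, and put $F=\sum_lf_lg_l^2$. The formula for $\Gamma$ and (3) show that
$$|Z^0_{ab}|\le K(\langle F^2\rangle^{1/2}+\|f\|_2).$$
Since $g_l^2=nv_l^2+O(|v_l^{\mathsf T}u|)$, replacing $g_l^2$ by $nv_l^2$ changes $F$ by $O(\|f\|_2)$. By (2), for $l=(r,j)$ the value of $nv_l^2$ at the $s$-th point of class $r$ is
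$$\frac n{h_r}\Big\{1-\cos\frac{2\pi(h_r/2-j)s}{h_r}\Big\}.$$
The constant terms contribute $O(n^{-1/2})$ to $F$, by Lemma 3.1(ii). The cosines contribute $O(\|f\|_2)$ to $\langle F^2\rangle^{1/2}$, by Parseval's identity. Thus $|Z^0_{ab}|\le KL^{-1/2}$. With (9), this gives
$$\mathrm E\|V_{IS}D_{SS}^{-1}V_{SI}\|_\Delta\le KL^{-1/4}\log^2L .$$
Markov's inequality now proves the first assertion.

For $V^\infty$, Wick's formula is exact, with $\Gamma(ab,a'b')=\delta_{ab'}\delta_{ba'}+(2-\beta)\delta_{aa'}\delta_{bb'}$. Hence $Z^0_{ab}=\delta_{ab}\{\sum_lf_l+(2-\beta)f_a\}$. Also $\sum_{l\in S}1/z_l=0$ by symmetry. The same estimates follow. ∎

The last lemma is deterministic. Suppose the set of labels is $I_{m_1}$, and that $d_a/z_a\in[\frac12,2]$ for $|z_a|\ge1$. For a Hermitian matrix $Q(y)$ depending continuously on $y$, put
$$\begin{aligned}\mathcal N(y)&=\operatorname{neg}\{D+xV-y+Q(y)\}-\#\{a:z_a<0\},\\ \mathcal N_m(y)&=\operatorname{neg}\{(D+xV)_{I_mI_m}-y\}-\#\{a\in I_m:z_a<0\}.\end{aligned}$$

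**Lemma 3.6.** *Let $m_0$ exceed an absolute constant, and let $m_0+8\le m\le m_1$. Suppose that the scales $m_0,\dots,m_1-1$ are good, that $|x|\le L_{m_0}^{1/200}$ and $R+1\le L_{m_0}^{1/2}$, and that $\|Q(y)\|_\Delta\le L_{m_1}^{-1/25}$ for $|y|\le R$. Then*
$$\int_{-R}^R|\mathcal N-\mathcal N_m|\,dy\le KL_{m_0}^2L_m^{-1/100}.$$

**Proof.** Fix $|y|\le R+1$ and a scale $l\in[m_0,m_1)$. Write $L=L_l$, $I=I_l$ and $S=S_l$. Consider $H=D+xV-y+Q$ on $I\cup S$, where $Q$ is any Hermitian matrix with
$$\|Q\|_\Delta\le L_{l+1}^{-0.04}=L^{-0.08}.$$

By (7), $\|H_{SS}-D_{SS}\|_\Delta\le3L^{-0.08}$. The entries of the diagonal matrix $\Delta^{-1}D$ on $S$ have modulus at least $\frac14$. So $H_{SS}$ is invertible, it has $\#\{a\in S:z_a<0\}$ negative eigenvalues, and
$$\|\Delta^{1/2}(H_{SS}^{-1}-D_{SS}^{-1})\Delta^{1/2}\|\le KL^{-0.08}.$$
The Schur complement of $H_{SS}$ in $H$ is $(D+xV)_{II}-y+\mathcal T(Q)$, where
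$$\mathcal T(Q)=Q_{II}-(xV+Q)_{IS}H_{SS}^{-1}(xV+Q)_{SI}.$$
By (7), $\|xV_{IS}\|_\Delta\le L^{0.01}$ and $x^2\|V_{IS}D_{SS}^{-1}V_{SI}\|_\Delta\le L^{-0.09}$. Therefore
$$\|\mathcal T(Q)\|_\Delta\le KL^{-0.06}\le L^{-0.04},$$
and the elimination can be repeated at the next lower scale. For two such matrices $Q$ and $Q'$, the resolvent identity gives
$$\|\mathcal T(Q)-\mathcal T(Q')\|_\Delta\le KL^{0.02}\|Q-Q'\|_\Delta\le L^{0.03}\|Q-Q'\|_\Delta .$$

For $|y|\le R$, start from $Q(y)$ and eliminate the shells down to $I_m$. The remainder then has weighted norm at most $L_m^{-0.04}$. Continue down to $I_{m_0}$, and call the resulting Schur complement $\Sigma(y)$. For $|y|\le R+1$, start instead from the remainder 0 on $I_m$, and call the result $\Sigma_m(y)$. Since $\prod_{l<m}L_l\le L_m$,
$$\|\Sigma(y)-\Sigma_m(y)\|\le\epsilon:=(1+L_{m_0})L_m^{-0.01}\le1 .$$

Inertia is additive under Schur complements. Hence $\mathcal N$ and $\mathcal N_m$ equal $\operatorname{neg}\Sigma$ and $\operatorname{neg}\Sigma_m$, each diminished by $\#\{a\in I_{m_0}:z_a<0\}$.

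The matrix $\Sigma_m(y)$ has the form $A_1-y-A_2(A_3-y)^{-1}A_2^*$, with $A_3-y$ invertible on $[-R-1,R+1]$. Its derivative is therefore at most minus the identity. It follows that
$$\mathcal N_m(y-\epsilon)\le\mathcal N(y)\le\mathcal N_m(y+\epsilon),\qquad|y|\le R .$$
On $[-R-1,R+1]$, the nondecreasing function $\mathcal N_m$ increases by at most $|I_{m_0}|\le KL_{m_0}$. So the integral is at most $2\epsilon|I_{m_0}|$. ∎

## 4 Derivation of the Local Limit

We first construct $\Xi(x)$. Let $\mathcal N_m^\infty$ be the function $\mathcal N_m$ of the Gaussian model. By Lemma 3.5 and the Borel–Cantelli lemma, almost surely all large scales are good. Lemma 3.6 with $Q=0$ then shows that $(\mathcal N_m^\infty)_m$ is a Cauchy sequence in $L^1_{\rm loc}(\mathbb R)$.

Its limit $\mathcal N^\infty$ is nondecreasing and integer valued, and we take it left continuous. Define $\Xi(x)=d\mathcal N^\infty$. For nondecreasing functions, convergence in $L^1_{\rm loc}$ implies vague convergence of the Stieltjes measures. So $\Xi(x)$ is the almost sure limit of the spectrum of $H_m(x)$.

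**Proof of Theorem 1.1.** The limit of $\ell_N/N$ follows from Lemma 3.3. The $\lambda_i$ are the eigenvalues of $T^{-1}G^{-1/2}CG^{-1/2}$. By Sylvester's law,
$$\#\{i:\ell_N\lambda_i<\tau j_N+y\}=\operatorname{neg}\Big\{\frac n\pi C-(\tau j_N+y)\frac G\mu\Big\}=\operatorname{neg}\{D+x_NV-y+Q(y)\}, \tag{10}$$
where
$$x_N=\frac{\tau j_N}{\sqrt{N-T}},\qquad V=-\sqrt{N-T}\,PWP,\qquad Q(y)=-yW-\tau j_N(W-PWP).$$
Define $\mathcal N$ and $\mathcal N_m$ from these data. It suffices to show that $\mathcal N\xrightarrow{D}\mathcal N^\infty$ in $L^1_{\rm loc}$.

*Fixed windows.* By permutation invariance, $V$ has the law of (6) with $B=-\sqrt{(N-T)/n}\,W$ and $\sigma$ independent of $W$. By (4), $\langle g_ag_b\rangle\to\delta_{ab}$ on a fixed window $I_m$. Lemmas 3.3 and 3.4 show that the conditional moments of $V_{I_mI_m}$, given $W$, converge in probability to the moments of $V^\infty_{I_mI_m}$. The method of moments and Lemma 3.1(i) give
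$$\mathcal N_m\xrightarrow{D}\mathcal N_m^\infty\qquad\text{for every fixed }m .$$

*The remainder.* The vectors $u$ and $Wu$ are exchangeable, and their norms are $O_P(1)$. By Lemma 3.1(iii),
$$\|W-PWP\|_\Delta=O_P(n^{-1}\log n).$$
As in (8), $\|V\|_\Delta=O_P(\log n)$. Thus, for each $R$,
$$\sup_{|y|\le R}\|Q(y)\|_\Delta=O_P(n^{-1/2}\log n). \tag{11}$$
Let $m_1$ be the least integer with $L_{m_1}\ge n$. For large $n$ all labels lie in $I_{m_1}$, and $L_{m_1}^{-1/25}\ge n^{-2/25}$. So $Q$ meets the condition of Lemma 3.6 with probability tending to one.

*Removal of the distant modes.* Given $\eta>0$, choose $K_0$ such that $\mathrm P(\|B\|>K_0)<\eta$ for large $N$. By Lemma 3.5, we can then choose $m_0$ so that the scales $m_0,\dots,m_1-1$ are all good with probability at least $1-2\eta$. Enlarging $m_0$ if necessary, Lemma 3.6 gives
$$\limsup_{N\to\infty}\mathrm P\Big(\int_{-R}^R|\mathcal N-\mathcal N_m|\,dy>KL_{m_0}^2L_m^{-1/100}\Big)\le2\eta$$
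for all $m\ge m_0+8$. Let $m\to\infty$ and then $\eta\to0$. Since $\mathcal N_m^\infty\to\mathcal N^\infty$, this proves the assertion for $M_N(\tau)$.

*Factors.* Write $Y=(R_1,\dots,R_n)=X+\Lambda F$, where $\Lambda=(\Lambda_0,\dots,\Lambda_q)$ and each row of $F$ has i.i.d. entries. Then $\Phi_N(\tau)=T^{-1}YCY^*$. Put $\tilde G=(Y^*Y)^{-1}$. Lemma 3.2, applied conditionally on $F$, gives $\|\tilde G\|=O_P(1/n)$. We have
$$Y^*Y-X^*X=UAU^*,\qquad U=(X^*\Lambda,\ F^*),\qquad A=\begin{pmatrix}0&I\\I&\Lambda^*\Lambda\end{pmatrix},$$
with $\|U\|=O_P(\sqrt n)$. The resolvent identity gives
$$\tilde G-G=GU(AU^*\tilde GUA-A)U^*G .$$
The middle factor is $O_P(1)$. Each column of $GU$ is exchangeable and has norm $O_P(n^{-1/2})$. By Lemma 3.1(iii),
$$\|(\tilde G-G)/\mu\|_\Delta=O_P(n^{-1}\log n).$$
So replacing $G$ by $\tilde G$ in (10) only adds to $Q(y)$ a term that satisfies (11).

Finally, $\tilde G-G$ has bounded rank, so $\operatorname{tr}\tilde G-\operatorname{tr}G=O_P(1/n)$. Computing $\ell_N$ from $Y$ therefore moves the points in any bounded interval by $O_P(n^{-1/2})$. ∎

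**Proof of Theorem 1.2.** (i) Replacing $j_N$ by $j_N+1$ leaves $x$ unchanged and turns $\mathcal N(y)$ into $\mathcal N(y+\tau)-\tau$. By the convergence just proved, $\mathcal N^\infty(j\tau)-j\tau$ has the same law for every integer $j$. Hence $\Xi(x)([0,j\tau))-j\tau$ is a difference of two variables with this fixed law. These differences are tight, and monotonicity extends tightness to all $R$.

For $\mathrm{Sine}_\beta$, the centered count divided by $\sqrt{\log R}$ has a nondegenerate normal limit (Costin and Lebowitz, 1995; Kritchevski et al., 2012). So the two processes differ.

(ii) We use the following special case of Theorem 2.2 of Landon et al. (2019); for $\beta=2$, see also Claeys et al. (2019). Let $D_0$ be a real diagonal matrix of order $p$, with $\|D_0\|\le1$. Suppose its Stieltjes transform $\mathsf s$ satisfies $K^{-1}\le\operatorname{Im}\mathsf s(E+i\eta)\le K$ for $|E|\le\frac14$ and $1/p\le\eta\le10$. Let $p^{-1+\omega}\le t\le p^{-1/2}$ for a fixed $\omega>0$. Let $\varrho_t$ be the density of the free convolution of the spectral distribution of $D_0$ with the semicircle law of variance $t$. If $V$ is a GOE or GUE matrix with off-diagonal variance 1, then the correlation functions of $D_0+\sqrt{t/p}\,V$ at zero, rescaled by $p\varrho_t(0)$, converge weakly to those of $\mathrm{Sine}_\beta$.

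Let $m_0$ be the least integer with $L_{m_0}\ge x^{200}$, and put $m=m_0+8$. By Lemmas 3.5 and 3.6, with probability tending to one as $x\to\infty$,
$$\int_{-R}^R|\mathcal N^\infty-\mathcal N_m^\infty|\,dy\le KL_{m_0}^{-0.56}.$$
It is therefore enough to consider $H_m(x)$.

Its order is $p=2L_m+O(1)$, and $x^{51200}\le L_m\le x^{102400}$. The matrix $H_m(x)/p$ has the form above, with $D_0=p^{-1}\operatorname{diag}(z_a)$, $t=x^2/p$ and $\omega=10^{-5}$. The spectrum of $D_0$ is a symmetric periodic discretization of the uniform law on $[-\frac12,\frac12]$. Hence the bounds on $\mathsf s$ hold, and $\operatorname{Im}\mathsf s(i\eta)\to\pi$ when $\eta\to0$ and $p\eta\to\infty$.

By symmetry, $v=\pi\varrho_t(0)$ is the positive solution of $v=\operatorname{Im}\mathsf s(itv)$. Thus $\varrho_t(0)\to1$. Since $\mathrm{Sine}_\beta$ is determined by its correlation functions, (ii) follows. ∎

## 5 Derivation of the Kernels in the Complex Gaussian Case

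Let $n'=n-\kappa$ be the rank of $C$. Its nonzero eigenvalues $\theta_a$ are symmetric about zero. For $b>0$, put
$$t_a=b\theta_a,\qquad \mathcal P(u)=\prod_a(1-t_au).$$
By unitary invariance, $bTM_N(\tau)$ has the law of $H=X_0\operatorname{diag}(t_a)X_0^*$, where $X_0$ is an $N\times n'$ standard complex Gaussian matrix. The next lemma is an instance of the known structure of Pólya ensembles (Kuijlaars and Román, 2019). We include its short proof.

**Lemma 5.1.** *Let $n'\ge2$, and let $f$ be the density of $\sum_at_aE_a$, where the $E_a$ are independent standard exponential variables. The nonzero eigenvalues of $H$ form a determinantal process with kernel*
$$\mathcal K_N(\xi,\eta)=\sum_{l=0}^{N-1}p_l(\xi)\,(-1)^lf^{(l)}(\eta),\qquad p_l(\xi)=\frac1{2\pi i}\oint e^{\xi u}\mathcal P(u)\frac{du}{u^{l+1}} .$$

**Proof.** Add $\epsilon$ times an independent GUE matrix to $H$, and put $\mathcal P_\epsilon(u)=\mathcal P(u)e^{-\epsilon^2u^2/2}$. The characteristic function of the sum, at a Hermitian matrix with eigenvalues $s_i$, is $\prod_i\mathcal P_\epsilon(is_i)^{-1}$.

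Let $f_\epsilon$ be the convolution of $f$ with the $N(0,\epsilon^2)$ density. Fourier inversion and the Harish-Chandra–Itzykson–Zuber formula show that the eigenvalue density is proportional to
$$\det[\xi_i^l]\,\det[(-1)^lf_\epsilon^{(l)}(\xi_i)],\qquad1\le i\le N,\quad0\le l<N .$$
Near $u=0$ we have $\int e^{\xi u}(-1)^lf_\epsilon^{(l)}(\xi)\,d\xi=u^l/\mathcal P_\epsilon(u)$. So the polynomials $p_l$, formed with $\mathcal P_\epsilon$, are biorthogonal to the functions $(-1)^lf_\epsilon^{(l)}$. This proves the formula for $\epsilon>0$.

Since $f$ is smooth away from zero, the kernels converge locally uniformly there as $\epsilon\to0$. ∎

We also record the identities
$$f(\eta)=\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{-\eta v}}{\mathcal P(v)}\,dv,\qquad\sum_{l=0}^{N-1}\frac{v^l}{u^{l+1}}=\frac{1-(v/u)^N}{u-v}.$$

**Proof of Theorem 1.3.** (i) Let $b=b_N$ be the positive solution of
$$\sum_a\frac{b^2\theta_a^2}{1+b^2\theta_a^2}=N. \tag{12}$$
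Since $n'\ge N+2$ eventually, we may differentiate the integral for $f$ under the integral sign. Take the unit circle as the contour for $u$, and put $g(u)=\mathcal P(u)u^{-N}$. Then
$$\mathcal K_N(\xi,\eta)=\frac{\sin(\xi-\eta)}{\pi(\xi-\eta)}-\frac1{(2\pi i)^2}\int_{i\mathbb R}dv\oint_{|u|=1}du\,\frac{e^{\xi u-\eta v}}{u-v}\,\frac{g(u)}{g(v)} .$$
As $\mathcal P(u)=\prod_{t_a>0}(1-t_a^2u^2)$, we have $|g(u)|\le|g(i)|$ on the circle. The function $\omega(s)=\log|g(\pm ie^s)|$ satisfies $\omega'(0)=0$, by (12), and
$$\omega''(s)=2\sum_a\frac{t_a^2e^{2s}}{(1+t_a^2e^{2s})^2}.$$

From (12) we get $b^2\ge N/n$, so $b\ge b_0$ for some $b_0>0$. We also get $n'-N\le\sum_at_a^{-2}\le Kn^2/b^2$, so $b=o(n)$. By (2), the number of $t_a$ in $[b_0/4,b_0/2]$ tends to infinity. Hence $\omega''\to\infty$ uniformly on $[-1,1]$.

By convexity, $|g(i)/g(v)|\to0$ for imaginary $v\ne\pm i$, and this ratio is at most $\min(1,K|v|^{-2})$. The integral $\oint|du|/|u-v|$ has only logarithmic singularities, at $v=\pm i$. So the double integral tends to zero by dominated convergence, locally uniformly in $\xi$ and $\eta$. Dividing the points by $\pi$ gives (i).

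(ii) Take $b=T/\pi$. By (2), the $t_a$ converge to the nonzero points of $\mathcal L$, and $|t_{(r,j)}|\ge\tau|j|/2$ for large $T$. Therefore, locally uniformly,
$$\Psi_N(z):=\prod_{t_a>0}\Big(1-\frac{z^2}{t_a^2}\Big)\ \longrightarrow\ \frac{\psi(z)}{(\pi z/\tau)^\kappa}.$$
For large $T$ all the poles $1/t_a$ lie in $|v|<3$. Closing the contour for $f$ gives
$$(-1)^lf^{(l)}(\eta)=-\frac{\operatorname{sgn}\eta}{2\pi i}\oint_{\gamma_\eta}\frac{v^le^{-\eta v}}{\mathcal P(v)}\,dv .$$

Now sum over $l$, with $|u|=4$. After the integration in $u$, the term $1/(u-v)$ gives an entire function of $v$, so it contributes nothing. Since $\mathcal P(u)$ is a constant multiple of $u^{n'}\Psi_N(1/u)$, and $N-n'=\nu+\kappa$, we obtain
$$\mathcal K_N(\xi,\eta)=\frac{\operatorname{sgn}\eta}{(2\pi i)^2}\oint_{\gamma_\eta}dv\oint_{|u|=4}du\,\frac{e^{\xi u-\eta v}}{u-v}\Big(\frac vu\Big)^{\nu+\kappa}\frac{\Psi_N(1/u)}{\Psi_N(1/v)} .$$

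On the arc $|v|=3$, $\Psi_N(1/v)$ is bounded away from zero. On the imaginary segment,
$$\Psi_N(1/v)=\prod_{t_a>0}(1+t_a^{-2}|v|^{-2})\ge\max(1,K_J^{-1}|v|^{-J})$$
for every fixed $J$ and large $T$. Thus the integrand is uniformly bounded, and $\mathcal K_N\to\mathcal K$ uniformly for bounded $\xi$ and bounded $\eta\ne0$. By Hadamard's inequality, the Fredholm expansions of the Laplace functionals converge. This proves (ii).

(iii) Keep $b=T/\pi$. Put $\nu'=N-n'$, $G_0=\nu'(X_0^*X_0)^{-1}$ and $A=\operatorname{diag}(1/t_a)$. The reciprocals of the numbers $T^2\lambda_i/(\pi\nu')$ are distributed as the eigenvalues of $G_0^{1/2}AG_0^{1/2}$.

Split $A=A_1+A_2$, where $A_1$ retains the labels $(r,j)$ with $|j|\le J$. The inverse of an $s\times s$ principal block of $G_0$ is $1/\nu'$ times a complex Wishart matrix with $\nu'+s$ degrees of freedom. So every fixed principal block of $G_0$ tends to the identity. Hence the nonzero eigenvalues of $G_0^{1/2}A_1G_0^{1/2}$ have the same limits as those of $A_1$.

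Since $\operatorname{tr}A_2=0$ and $\mathrm E(G_0)_{11}^2=\nu'/(\nu'-1)$, exchangeability gives
$$\mathrm E\operatorname{tr}(G_0^{1/2}A_2G_0^{1/2})^2=\{\mathrm E(G_0)_{11}^2-\mathrm E|(G_0)_{12}|^2\}\operatorname{tr}A_2^2\le K/J .$$
Apply Weyl's inequality and let $J\to\infty$. As $\nu'/(N-T)\to1$, this proves (iii). ∎

## References

Akemann, G., Burda, Z. and Kieburg, M. (2019). From integrable to chaotic systems: universal local statistics of Lyapunov exponents. *EPL* 126.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bai, Z. D. and Wang, C. (2015). A note on the limiting spectral distribution of a symmetrized auto-cross covariance matrix. *Statist. Probab. Lett.* 96. arXiv:1403.2578.

Bai, Z. D., Wang, C., Xue, Y. and Harding, M. (2015). Order determination of large dimensional dynamic factor model. arXiv:1511.02534.

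Bhattacharjee, M. and Bose, A. (2016). Large sample behaviour of high dimensional autocovariance matrices. *Ann. Statist.* 44.

Bourgade, P. and Huang, J. (2026). Loop equations characterize random matrix statistics. arXiv:2607.07617.

Claeys, T., Neuschel, T. and Venker, M. (2019). Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices. *Random Matrices Theory Appl.* 8.

Costin, O. and Lebowitz, J. L. (1995). Gaussian fluctuation in random matrices. *Phys. Rev. Lett.* 75.

Ebke, M. and Krüger, T. (2025). Universal scaling limits at the spectral singularity of structured random matrices. arXiv:2511.19308.

Forrester, P. J., Ipsen, J. R. and Liu, D.-Z. (2018). Matrix product ensembles of Hermite type and the hyperbolic Harish-Chandra–Itzykson–Zuber integral. *Ann. Henri Poincaré* 19.

Hachem, W., Hardy, A. and Najim, J. (2016). Large complex correlated Wishart matrices: the Pearcey kernel and expansion at the hard edge. *Electron. J. Probab.* 21.

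Jin, B., Wang, C., Bai, Z. D., Nair, K. K. and Harding, M. (2014). Limiting spectral distribution of a symmetrized auto-cross covariance matrix. *Ann. Appl. Probab.* 24.

Johansson, K. (2004). Determinantal processes with number variance saturation. *Comm. Math. Phys.* 252.

Katori, M. and Tanemura, H. (2010). Non-equilibrium dynamics of Dyson's model with an infinite number of particles. *Comm. Math. Phys.* 293.

Kritchevski, E., Valkó, B. and Virág, B. (2012). The scaling limit of the critical one-dimensional random Schrödinger operator. *Comm. Math. Phys.* 314.

Kuijlaars, A. B. J. and Román, P. (2019). Spherical functions approach to sums of random Hermitian matrices. *Int. Math. Res. Not.*

Landon, B., Sosoe, P. and Yau, H.-T. (2019). Fixed energy universality of Dyson Brownian motion. *Adv. Math.* 346.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

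Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.

Liu, D.-Z., Wang, D. and Wang, Y. (2023). Lyapunov exponent, universality and phase transition for products of random matrices. *Comm. Math. Phys.* 399.

Liu, H., Aue, A. and Paul, D. (2015). On the Marčenko–Pastur law for linear time series. *Ann. Statist.* 43.

Male, C. (2020). Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. *Mem. Amer. Math. Soc.* 267.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d. entries. *Adv. Math.* 284.

Wang, C., Jin, B., Bai, Z. D., Nair, K. K. and Harding, M. (2015). Strong limit of the extreme eigenvalues of a symmetrized auto-cross covariance matrix. *Ann. Appl. Probab.* 25.
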